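\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\act}[1]{\textsf{#1}}
\DeclareMathOperator{\conv}{conv}

\title{Leader Equilibria in Multi-Player Discounted Sum Games\\ Cannot Be Computed in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that exactly optimal strategy profiles in deterministic turn-based discounted sum games cannot, in general, be computed when their memory is not bounded in advance. This applies to leader equilibria and to the Nash equilibria that are best for the leader. For pure strategies and a fixed rational discount factor $\lambda$, such equilibria can be computed if, and only if, $1/\lambda$ is an integer. For every other rational $\lambda$, and a number of players that depends only on $\lambda$, no algorithm finds even their first move. For mixed strategies with observable randomisation, the dividing line is the number of players. With two players, the equilibria can be computed. With three players and any rational $\lambda$, there is a game in which none of them is computable, and it is undecidable whether the leader can reach a given payoff. In both negative cases, it is undecidable whether finite memory suffices for optimality, and where it suffices, the amount needed has no computable bound.
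\end{abstract}

\section{Introduction}

Discounted sum games go back to Shapley \cite{Shapley}. In their deterministic turn-based form, several players push a token through a finite graph. Every move pays each player a reward, and the $i$-th reward is weighted by $\lambda^i$ for a discount factor $0<\lambda<1$. A strategy profile is a Nash equilibrium if no player gains by deviating alone. If one player, the \emph{leader}, can commit to her strategy and propose strategies to her \emph{followers}, then only the followers need to be kept from deviating. A profile that is best for her under this requirement is a \emph{leader equilibrium}.

Gupta, Schewe, and Wojtczak \cite{GSW} have shown that leader equilibria may need infinite memory. They have therefore optimised over profiles with a given memory bound, first for pure strategies and then for mixed strategies whose randomisation can be observed. This leaves open what happens without the bound. Can an optimal profile still be produced move by move by an algorithm? Can one recognise the games in which a finite memory loses nothing, and work out how large it has to be?

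There are good reasons to expect positive answers. Discounting makes the distant future almost irrelevant to the payoffs, the games have no chance moves, and with observable randomisation the leader solves a convex problem. We show that the answers are nevertheless negative in both models.

A small example shows where the difficulty starts. Let $\lambda=\frac23$, and let the leader make $n$ integer transfers between two followers, the first of them odd. Their discounted sum is a non-zero multiple of $3^{1-n}$, so one follower loses at least that much. He takes part only if a later payment makes up for the loss. A payment of fixed size does so only if it arrives within about $n\log 3/\log\frac32\approx 2.71n$ steps. A leader who dislikes paying will make the loss as small as possible and pay at the last moment. Her optimal behaviour thus measures one stretch of time against another, and this is enough to simulate a counter machine.

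\subsection{Related Work}

Our setting is that of \cite{GSW}, where the threshold problem for pure profiles with a fixed memory bound is shown to be NP-complete. The infinite memory examples there build on Chatterjee, Forejt, and Wojtczak \cite{CFW}. Boker, Henzinger, and Otop \cite{BHO} have studied the target discounted sum problem, which remains open \cite{BGRRV}. Brice, Raskin, and van den Bogaard \cite{BRB,Brice} have reduced it to the constrained existence of pure Nash equilibria. Filiot, Gentilini, and Raskin \cite{FGR} have related it to Stackelberg values and have solved a gap version of their problem. These results give hardness relative to an open problem. Ours are unconditional, and they do not settle that problem.

Ummels and Wojtczak \cite{UW} have proved undecidability for Nash equilibria of undiscounted stochastic games. We borrow their device of two players with opposite rewards who may leave the game. Boker and Hefetz \cite{BHef} have proved undecidability for automata whose discount factor varies between transitions.

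Observable randomisation is close to the public randomisation used in economics. Abreu and Sannikov \cite{AS} have shown that the equilibrium payoff set of a two-player repeated game then has finitely many extreme points. Abreu, Brooks, and Sannikov \cite{ABS} have treated stochastic games and have given a three-player example with infinitely many. For a single follower, Zhang, Cheng, and Conitzer \cite{ZCC1,ZCC2} have given exact algorithms for a finite horizon, and an approximation for discounted planning with a participation constraint. Gan and Majumdar \cite{GM} approximate optimal correlated equilibria of multi-player games by slightly relaxing the incentive constraints.

Our three-player construction uses Lagrange weights that increase along a play, as in the recursive contracts of Marcet and Marimon \cite{MM}. It places the codes of counter values at extreme points of a convex set, so that averaging cannot blur them. We know this idea from Chodil and Ku\v{c}era \cite{CK}.

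\subsection{Results}

All results concern exact optimality and rational discount factors. They hold for leader equilibria and for the Nash equilibria that are best for the leader.

For pure strategies, we determine the discount factors for which these equilibria can be computed. If $1/\lambda$ is an integer, then they can, and finite memory suffices (Theorem~\ref{thm:integer}). Otherwise, for a number of players that depends only on $\lambda$, no algorithm finds their first move (Theorem~\ref{thm:pure}).

For mixed strategies with observable randomisation, we determine the numbers of players for which they can be computed. This is possible for two players (Theorem~\ref{thm:two}). For three players it fails for every $\lambda$, including $\lambda=\frac12$. There is then a single game in which no Turing machine plays an optimal profile, and the threshold problem is undecidable (Theorem~\ref{thm:mixed}).

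It is shown in \cite{GSW} that the memory needed for optimality cannot be bounded in terms of the game graph. In the two negative cases, we show that it has no computable bound even when the rewards are known and some finite memory is promised to suffice.

The two negative theorems are the contribution of this paper. The positive ones adapt known techniques and show where the boundaries lie.

\section{Preliminaries}

A multi-player discounted sum game (MDSG) is a tuple $\langle P,V,\{V_p\},\Delta,A,T,\{t_p\}\rangle$ together with a discount factor $0<\lambda<1$. The finite set $P$ of players contains the leader $l$, and the other players are followers. The finite set $V$ of vertices is partitioned into the sets $V_p$ owned by the players. The start vertex is drawn from the distribution $\Delta$. At a vertex $v$, the owner selects an action $a$ from the finite set $A$, each player $p$ receives $t_p(v,a)$, and the token moves to $T(v,a)$. We write $t(v,a)$ for the vector of rewards. A play $v_0,a_0,v_1,\ldots$ gives $p$ the payoff $\sum_i\lambda^it_p(v_i,a_i)$.

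All numbers in a game are rational. For convenience, we let the available actions depend on the vertex. The games that we construct have a single start vertex. A \emph{sink} is a vertex whose only action is a loop without rewards.

We write $r_p(v)$ for the value at $v$ of the zero-sum game in which all other players minimise the payoff of $p$. These values are rational and computable, and both sides have optimal positional strategies \cite{Shapley,ZP}.

We use both models of \cite{GSW}. In the \emph{pure model}, strategies map histories to actions. In the \emph{mixed model}, the owner of a vertex selects a distribution over actions. All players observe this distribution as well as the action drawn from it.

\begin{definition}[equilibria]
A strategy profile is a \emph{leader strategy profile} if no follower can increase his expected payoff by changing only his own strategy. It is a \emph{Nash equilibrium} if the leader cannot do so either. A \emph{leader equilibrium} (resp.\ an \emph{optimal Nash equilibrium}) maximises the payoff of the leader among all leader strategy profiles (resp.\ Nash equilibria) of the model.
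\end{definition}

\begin{definition}[plans]
The \emph{plan} of a profile is its behaviour when nobody deviates. It assigns a distribution over actions to each history of positive probability. A plan has \emph{memory} $M$ if this distribution depends only on the current vertex and on the state of a deterministic automaton, with state set $M$, that reads the history. It is \emph{computable} if an algorithm approximates the distribution to any requested precision when given the history.
\end{definition}

This is the compliance memory of \cite{GSW}. By the memory and the computability of an equilibrium we mean those of its plan. Our negative results therefore do not depend on how deviations are punished.

\section{Constraints for reward and punish strategy profiles}

For a plan $\sigma$ and a history $h$ of positive probability, let $\mathbb E_p(\sigma,h)$ be the expected payoff of $p$ from the end of $h$ onwards, with discounting restarted there. We call $\sigma$ \emph{feasible} if
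\begin{equation}\label{eq:feasible}
\mathbb E_p(\sigma,h)\ \ge\ r_p(v)
\end{equation}
whenever such an $h$ ends in a vertex $v$ of a follower $p$. It is \emph{Nash feasible} if (\ref{eq:feasible}) also holds at the vertices of the leader. We recall the characterisation by reward and punish profiles \cite{BPS,GSW}.

\begin{lemma}\label{lem:rps}
In both models, the plans of leader strategy profiles are the feasible plans, and the plans of Nash equilibria are the Nash feasible plans.
\end{lemma}

\begin{proof}
If (\ref{eq:feasible}) fails at $h$, then $p$ gains by switching there to an optimal zero-sum strategy. Conversely, let all players follow the plan until some player $p$ deviates, say at $v$. This is observed at once, and the others switch to their optimal strategy against $p$. Then $p$ receives at most $r_p(v)$ from $v$ onwards, which is no gain by (\ref{eq:feasible}).
\end{proof}

In the pure model, the feasible plays form a compact set. It contains the play in which everybody follows their own optimal zero-sum strategy, so leader equilibria exist. The same holds for optimal Nash equilibria. If $1/\lambda$ is an integer, a finite automaton can check feasibility, much as in the determinisation of discounted sum automata \cite{BH}.

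\begin{theorem}\label{thm:integer}
In the pure model, if $1/\lambda$ is an integer, then a leader equilibrium and an optimal Nash equilibrium with finite memory exist and can be computed.
\end{theorem}

\begin{proof}
Scale the game so that all rewards and all $r_p(v)$ are integers. Let the integer $B$ bound the absolute value of all payoffs. For every constrained player $p$ we maintain a debt $d_p$, initially $-B$. At a vertex $v\in V_p$ we replace it by $\max\{d_p,r_p(v)\}$. When an action $a$ is taken at any vertex $v$, we then replace it by $\max\{-B,(d_p-t_p(v,a))/\lambda\}$.

On a feasible play, induction shows that $d_p$ never exceeds the remaining payoff of $p$, and so never exceeds $B$. On an infeasible play, some debt exceeds the remaining payoff at some point. The excess then grows by a factor of at least $1/\lambda$ in each step, and the debt eventually exceeds $B$. As debts are integers, the feasible plays are the infinite paths of a finite graph. From each start vertex, an optimal path of this graph can be computed and is generated by a positional strategy.
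\end{proof}

\section{Timers in discounted sum games}

In this section and the next, $\lambda$ is rational and $1/\lambda$ is not an integer. We group the moves into \emph{rounds} of $K$ moves each. The number $K$ is fixed in Section~\ref{sec:pure} and will satisfy $\lambda^K\le\frac12$. Write
\[
\Lambda=\lambda^K=N/D \quad\text{in lowest terms, so that } N\ge2,
\]
and let
\[
\rho=\frac{\log D}{\log(D/N)}>1,\qquad \kappa=\rho-1,\qquad F(n)=\lfloor\rho(n+1)\rfloor .
\]
Note that $\rho$, $\kappa$, and $F$ do not depend on $K$. We have $\Lambda^\rho=1/D$ and $\rho n<F(n)\le\rho n+\rho$. In particular, $F(n)\ge n+1$.

A \emph{timer} is initially \emph{idle}. It can be \emph{started} in a round $s$, be \emph{released} in a round $s+n$ with $n\ge1$, and \emph{ring} in a round $s+L$ with $L>n$. We call this a cycle of length $L$. The timer is \emph{charging} in the rounds $s,\ldots,s+n-1$, it is \emph{running} in the rounds $s+n,\ldots,s+L-1$, and it is then idle until its next start.

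Each timer has two followers of its own, who are paid as follows in every round.
\begin{itemize}
\item While it is idle, both receive $D^2(1-\Lambda)$.
\item While it is charging, the leader selects a \emph{digit} $d\in\{-D,\ldots,D\}$. One follower receives $d$ and the other $-d$. The first digit of a cycle must not be divisible by $N$.
\item While it is running, both receive $0$.
\end{itemize}
The game may also be stopped, after which all rewards are $0$. The \emph{tail} of a follower in round $s$ is the $\Lambda$-discounted sum of his rewards from round $s$ onwards. As $D\le D^2(1-\Lambda)$, all tails lie in $[-D^2,D^2]$. The game will require both tails to be non-negative whenever the timer is started. This sets a deadline.

\begin{lemma}\label{lem:timer}
Let a timer be started in round $s$ and released in round $s+n$, and let $L=F(n)$.
\begin{enumerate}
\item If this cycle is still running in round $s+L$, then one of the two followers has a negative tail in round $s$.
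\item Suppose that the timer rings in round $s+L$, that it is not restarted before round $s+\rho(L+3)$, and that the game is never stopped. Then there are digits, depending only on $n$, for which both tails in round $s$ are non-negative.
\end{enumerate}
\end{lemma}

\begin{proof}
For digits $d_0,\ldots,d_{n-1}$ let $S=\sum_i d_i\Lambda^i$. Then $SD^{n-1}=\sum_i d_iN^iD^{n-1-i}$ is an integer congruent to $d_0D^{n-1}$ modulo $N$.

(1) This integer is not divisible by $N$, so $|S|\ge D^{1-n}$. One of the tails is therefore at most $-D^{1-n}+\Lambda^{L+1}D^2$. This is negative, because $L+1>\rho(n+1)$ gives $\Lambda^{L+1}<D^{-n-1}$.

(2) As $N$ is invertible modulo $D$, we can choose $d_{n-1},\ldots,d_1\in\{0,\ldots,D-1\}$, in this order, such that $D^{n-j}$ divides $1-\sum_{i\ge j}d_iN^iD^{n-1-i}$ for $j=n-1,\ldots,1$. Then $d_0=D^{1-n}-\sum_{i\ge1}d_i\Lambda^i$ is an integer, and $|d_0|\le D$ since $\Lambda\le\frac12$. We obtain $SD^{n-1}=1$, so $N$ does not divide $d_0$.

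Let the next start be in round $s+L'$, where $L'=\infty$ is allowed. Both tails are at least
\[
-D^{1-n}+(\Lambda^L-\Lambda^{L'})D^2-\Lambda^{L'}D^2
\ =\ \frac{N^LD^2-D^{L+1-n}}{D^L}-2\Lambda^{L'}D^2 .
\]
The numerator is non-negative because $L\le\rho(n+1)$. It is an integer that is not divisible by $N$, so the fraction is at least $D^{-L}$. Finally, $L'\ge\rho(L+3)$ gives $2\Lambda^{L'}D^2\le2D^{-L-1}\le D^{-L}$.
\end{proof}

A \emph{controller} is a deterministic finite automaton that operates a finite set of timers. In each round, it reads which timers ring, and then decides which to start and which to release. Commands that do not fit the mode of a timer are ignored. Its \emph{punctual schedule} is the sequence of starts, releases, and rings that results when every timer rings exactly at its deadline $s+F(n)$.

We now show that punctual schedules can compute. A \emph{counter program} is a deterministic machine with two counters, both initially $0$. Depending on its state and on which counters are $0$, it changes its state and adds $-1$, $0$, or $1$ to each counter, keeping them non-negative. It may halt with output $0$ or $1$. Counter programs simulate Turing machines \cite{Minsky}. Hence halting is undecidable, and no decidable set separates the programs with output $0$ from those with output $1$ \cite{Odifreddi}.

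\begin{lemma}\label{lem:controller}
There is a number $R$, depending only on $\lambda$, such that every counter program can be effectively translated into a controller with $R$ timers whose punctual schedule has the following properties.
\begin{enumerate}
\item Every started timer is released. After the start of a cycle of length $L$, at least $\rho(L+3)$ rounds pass before the same timer is started again.
\item If the program halts after $m$ steps with output $o$, then the controller reports $o$ from some round onwards and never reports anything else. Rings occur in at least $m$ rounds, and eventually all timers stay idle.
\item Otherwise, the controller never reports an output, and there are arbitrarily long cycles.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $E\ge3$ with $\kappa^2\rho^{E-2}\ge3\rho^3$. We use two banks of $3(E+2)+8$ timers each. Step $j=0,1,\ldots$ of the program is simulated in \emph{epoch} $j$, with bank $j\bmod 2$. All constants hidden in $O(\cdot)$ depend only on $\rho$ and $E$.

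An epoch receives four rounds $a_0,\ldots,a_3$, its \emph{marks}, with positive gaps $g_i=a_i-a_0$ for $i=1,2,3$. The values $\gamma_1,\gamma_2$ of the counters are represented by
\begin{equation}\label{eq:code}
\bigl|\log_\rho(g_i/g_3)-(2\gamma_i-1)\bigr|<\tfrac12\qquad(i=1,2).
\end{equation}
Thus, $\gamma_i=0$ if, and only if, $g_i<g_3$. For epoch $0$, the controller produces the marks $a_0=0$, $a_1=a_2=G$, and $a_3=\lfloor\rho G\rfloor$ by counting, where $G$ is a large constant.

In round $a_0$, the controller knows the state of the program and which counters are $0$. If the program has halted, it reports the output from now on and starts no more timers. Otherwise, let $\delta_1,\delta_2$ be the changes to the counters, let $\delta_3=0$, and let $e_i=E+2\delta_i$. The epoch has three stages.

\emph{Stretch.} For each $i\in\{1,2,3\}$, start $e_i$ timers in round $a_0$. Release the first in round $a_i$, and each of the others when its predecessor rings. Let $b_i$ be the round in which the last one rings, and let $b_0=a_0$. Then $b_i-b_0$ results from applying $F$ to $g_i$ exactly $e_i$ times, so
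\begin{equation}\label{eq:stretch}
\rho^{e_i}g_i\ \le\ b_i-b_0\ \le\ \rho^{e_i}g_i+O(1).
\end{equation}

\emph{Mirror.} For each $i\in\{0,\ldots,3\}$, start a timer in round $b_i$. Release all four in round $t=1+\max_ib_i$. They ring in the rounds
\[
c_i=b_i+F(t-b_i)=t+\kappa(t-b_i)+O(1).
\]

\emph{Mirror again.} Do the same with $c_0,\ldots,c_3$ and four further timers. They ring in rounds $a_0',\ldots,a_3'$, which are the marks of the next epoch. Each mirror multiplies differences by $-\kappa$, up to $O(1)$, so the new gaps are
\begin{equation}\label{eq:mirror}
g_i'=\kappa^2(b_i-b_0)+O(1)=\kappa^2\rho^{e_i}g_i+O(1).
\end{equation}

We check by induction over the epochs that this works when $G$ is large. By (\ref{eq:mirror}) and the choice of $E$, we have $g_i'\ge2g_i$. The gaps of epoch $j$ are therefore at least $2^jG$, and the relative errors in (\ref{eq:stretch}) and (\ref{eq:mirror}) are $O(2^{-j}/G)$. Without errors, an epoch would add exactly $2\delta_i$ to $\log_\rho(g_i/g_3)$. The errors of all epochs add up to $O(1/G)$, so (\ref{eq:code}) always holds. It also holds for the gaps $b_i-b_0$ and the updated counters. The controller thus learns which updated counters are $0$ from the order of $b_1,b_2,b_3$, and it does so before round $a_0'$.

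It remains to check that a bank rests for long enough. Let $H=\max_ig_i'$ and $B=\max_i(b_i-b_0)$, so that $H=\kappa^2B+O(1)$. Adding up the three stages gives
\[
\max_ia_i'-a_0\ \le\ (1+\kappa+\kappa^2)B+O(1).
\]
Every cycle of the epoch therefore has length $L\le(\rho/\kappa)^2H+O(1)$, and it starts before round $a_0'$. The bank is not used again before the stretch stage of the next epoch is over. By (\ref{eq:stretch}), this is at least $\rho^{E-2}H\ge3\rho(\rho/\kappa)^2H$ rounds after $a_0'$. For large $G$, this exceeds $\rho(L+3)$. In particular, the bank is idle when it is needed.

This proves (1). The controller is finite, as it only stores the state of the program, the zero tests, the initial count, and the progress of at most two epochs. Claims (2) and (3) hold because each step of the program takes one epoch and the gaps grow without bound.
\end{proof}

\section{Pure leader and Nash equilibria}\label{sec:pure}

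The followers prevent a timer from ringing late, but they do not mind if it rings early. We use the optimality of the leader to exclude this.

Given a controller from Lemma~\ref{lem:controller}, we build a game with $2R+2$ players: the leader, the followers of the timers, and one more follower, the \emph{referee}. We fix $K\ge2R+3$ such that $\Lambda=\lambda^K<1/(R+3)$. In the first move, the leader makes a \emph{guess} $0$ or $1$. The game then proceeds in rounds of the following form.
\begin{enumerate}
\item The leader selects which of the running timers ring. The controller reacts.
\item The followers of the timers that have just been started choose, in turn, between \act{go} and \act{stop}. The referee then has the same choice, at least once, and as often as is needed to give the round $K$ moves.
\item The leader chooses \act{stop}, or selects the digits for the charging timers.
\end{enumerate}
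The vertices store the guess, the state of the controller, the modes of the timers, and the progress of the round. The action \act{stop} has no rewards and leads to a sink owned by the referee.

All rewards of a round are paid on its last move, unless that move is \act{stop}. The followers of the timers are paid as described above. The leader receives $R+1$ minus the number of rings in the round. If the controller reported an output before the round, and this output equals the guess, then the leader and the referee each receive a \emph{bonus} of $1$. The referee receives nothing else.

\begin{lemma}\label{lem:punctual}
For each guess, some Nash feasible play follows the punctual schedule and is never stopped. Every feasible play with the same guess that is stopped, or that leaves the punctual schedule, gives the leader strictly less.
\end{lemma}

\begin{proof}
At each vertex $v$ of a follower $p$ we have $r_p(v)=0$. He can stop, and if he does not, the leader can stop before anything is paid. The rewards of the referee are non-negative. A play that is never stopped is therefore feasible if, and only if, both tails of a timer are non-negative whenever it is started. By Lemmas~\ref{lem:timer}(2) and~\ref{lem:controller}(1), there are digits that make the punctual schedule feasible.

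This play is Nash feasible. As the referee can stop, the leader can guarantee only the reward of the current round at the end of a round, and only $0$ at her other vertices. The play gives her at least that, because her rewards are non-negative.

Now take another feasible play with the same guess. Consider the first round in which it is stopped or has a different set of rings. If it is stopped, the leader receives $0$ in this round instead of at least $1$. Otherwise, every timer that rings in this round of the punctual schedule has reached its deadline in both plays. By Lemma~\ref{lem:timer}(1), it rings in both. The other play thus has strictly more rings and the same bonus, and again the leader loses at least $1$. Her rewards per round lie in $[0,R+2]$, so she regains at most $(R+2)\Lambda/(1-\Lambda)<1$ later.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $0<\lambda<1$ be rational, with $1/\lambda$ not an integer. There is a number $n_\lambda$ such that the following holds in the pure model for MDSGs with discount factor $\lambda$, $n_\lambda$ players, and one start vertex.
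\begin{enumerate}
\item No algorithm returns, for every such game, the first action of some leader equilibrium.
\item It is undecidable whether some leader equilibrium gives a designated follower a positive payoff.
\item It is undecidable whether some leader equilibrium has finite memory. No computable function of the game bounds the least memory needed in the games where one does.
\end{enumerate}
The same holds for optimal Nash equilibria.
\end{theorem}

\begin{proof}
Let $n_\lambda=2R+2$ and consider the game for a counter program. The digits do not affect the leader. By Lemmas~\ref{lem:rps} and~\ref{lem:punctual}, every leader equilibrium and every optimal Nash equilibrium therefore follows the punctual schedule without stopping, after a guess that is best for this schedule. The schedule does not depend on the guess.

If the program halts with output $o$, then only the guess $o$ earns the bonus, and every such equilibrium starts with $o$. An algorithm for (1) would thus separate the programs with output $0$ from those with output $1$. The referee has a positive payoff if, and only if, the program halts, which proves (2).

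A play generated with finite memory $M$ is periodic after at most $|V||M|$ moves. If the program does not halt, there are arbitrarily long cycles, so no optimal play is eventually periodic. If it halts after $m$ steps, then all timers eventually stay idle and the optimal plays are eventually periodic. Their rings all occur before the periodic part, so $|V||M|\ge m$. Hence finite memory suffices if, and only if, the program halts. A computable bound on $|M|$ would give a computable bound on $m$, and so decide halting.
\end{proof}

\section{Mixed equilibria with extended observations}

We now turn to the mixed model, and $\lambda$ is any rational discount factor. Randomisation lets the leader balance transfers exactly, so timers no longer work. It also makes the problem convex.

Let $W_v$ be the set of payoff vectors of the feasible plans that start in $v$. Following Abreu, Pearce, and Stacchetti \cite{APS}, we call a bounded set $S$ of pairs $(v,w)\in V\times\mathbb R^P$ \emph{self-generating} if every $(v,w)\in S$ meets two conditions.
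\begin{itemize}
\item If $v$ belongs to a follower $p$, then $w_p\ge r_p(v)$.
\item The vector $w$ is a convex combination of vectors $t(v,a)+\lambda w'$ with $(T(v,a),w')\in S$.
\end{itemize}
In this case $w\in W_v$ for all $(v,w)\in S$. To see this, keep a current pair, and draw the action and the next pair according to the convex combination. As $S$ is bounded, the expected remaining payoff is always the vector of the current pair. Conditioned on a history of the game, it is an average of such vectors and so satisfies (\ref{eq:feasible}).

The closed convex hulls of the sets $W_v$ are self-generating. Hence each $W_v$ is non-empty, compact, and convex, and leader equilibria exist. Moreover, $W_v$ is obtained from
\[
U_v=\conv\bigcup_a\bigl(t(v,a)+\lambda W_{T(v,a)}\bigr)
\]
by imposing the constraint at $v$, if there is one. The same applies to Nash feasible plans, with a constraint at every vertex. In the plane, a constraint creates at most two new extreme points. This observation from \cite{AS,ABS} settles the case of two players.

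\begin{theorem}\label{thm:two}
In the mixed model with two players, an algorithm finds the optimal payoff of the leader as an algebraic number, together with a computable leader equilibrium. The same holds for optimal Nash equilibria.
\end{theorem}

\begin{proof}
By an \emph{order} we mean a lexicographic order on $\mathbb R^2$ given by two independent linear forms. Every extreme point of a compact convex set in the plane is its greatest point for some order. Let $e(v,\prec)$ be the greatest point of $W_v$ for the order $\prec$. The greatest point of $U_v$ is $t(v,a)+\lambda e(T(v,a),\prec)$ for some action $a$.

Call an extreme point of $W_v$ \emph{binding} if it meets the constraint at $v$ with equality. If $e(v,\prec)$ is not binding, then by convexity it is also the greatest point of $U_v$. There are at most $2|V|$ binding points. Each is a convex combination of at most three extreme points of its set $U_v$, and we select an order for each of these. We add one order that ranks by the payoff of the leader first. The pairs $(v,e(v,\prec))$ for the selected orders form a self-generating set of size at most $|V|(6|V|+1)$, which contains an optimal vector for every start vertex.

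Self-generating sets of this size, with their coefficients, are definable in the first-order theory of the reals. An optimal one with algebraic entries can therefore be computed \cite{Tarski}. Bayes' rule turns it into a computable plan.
\end{proof}

With a second follower, the payoff sets can touch a parabola in infinitely many points. We will arrange that the points of contact record successful computations.

A \emph{counter machine} has finitely many states, two counters, and transitions $(s,\mathit{op},s')$, where $\mathit{op}$ is $\act{inc}_i$, $\act{dec}_i$, or $\act{zero}_i$ for $i\in\{1,2\}$. The operation $\act{dec}_i$ is enabled if counter $i$ is positive, and $\act{zero}_i$ if it is $0$. The machine may be non-deterministic. Some states without outgoing transitions are \emph{final}. A run from the initial state $s_0$ with empty counters is \emph{good} if it is infinite or ends in a final state.

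\paragraph{Nodes.}
Fix distinct primes $\alpha_1,\beta_1,\alpha_2,\beta_2\ge2/\lambda^2$. The number
\[
\theta=-\alpha_1^{-n_1}\beta_1^{-m_1}\alpha_2^{-n_2}\beta_2^{-m_2}\qquad(n_i,m_i\in\mathbb N)
\]
encodes the counter values $\gamma_i=n_i-m_i$. We translate the machine into a graph of \emph{nodes} that act on $\theta$. A \emph{choice node} has \emph{options} $(k,u')$, which multiply $\theta$ by $k$ and lead to the node $u'$. A \emph{fork node} has two successors and leaves $\theta$ unchanged.
\begin{itemize}
\item Each state $s$ is a choice node. It has an option $(k,e)$ for every transition $e$ from $s$, where $k$ is $1/\alpha_i$ for $\act{inc}_i$, $1/\beta_i$ for $\act{dec}_i$, and $1/(\alpha_i\beta_i)$ for $\act{zero}_i$. A final state has one option, with factor $1/(\alpha_1\beta_1)$, to the entry node of the test $\gamma_1\ge0$.
\item Each transition $e=(s,\mathit{op},s')$ on counter $i$ is a fork node. Its successors are $s'$ and the entry node of a test. The test is $\gamma_i=0$ for $\act{zero}_i$, and $\gamma_i\ge0$ otherwise.
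\item The \emph{entry node} of a test is a choice node with one option, with factor $-\alpha_1$, to its test node.
\item The \emph{test node} of $\gamma_i=0$ is a choice node whose options lead back to itself, with factors $\alpha_i\beta_i$, $\alpha_{3-i}$, and $\beta_{3-i}$. The test node of $\gamma_i\ge0$ has the additional factor $\alpha_i$.
\end{itemize}
By unique factorisation, the counters encoded by $\theta$ satisfy a test if, and only if, one can get from its entry node with $\theta$ to its test node with the value $\alpha_1$.

Each node $u$ has a \emph{curvature} $c_u$. It is $1$ for states, $C$ for forks, and $C'=2C/\lambda^2-1$ for entry and test nodes. For an option $(k,u')$ of $u$ we put
\[
q=\frac{c_u}{\lambda^4k^2c_{u'}} .
\]
We choose an integer $C\ge1$ such that $q\le\frac14$ for all options of states. For the other options, $q\le\frac14$ follows from $|k|\ge2/\lambda^2$. Finally, let $h=4\alpha_1C'$.

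\paragraph{The game.}
There are two followers $X$ and $Y$. We label actions with vectors $(x,y,z)$. Such an action pays $x$ to $X$, $y$ to $Y$, and
\begin{equation}\label{eq:leader}
z-x-hy
\end{equation}
to the leader. We describe payoffs in the same coordinates $(x,y,z)$.

There is a sink, owned by $X$. Every other vertex has an action \act{stop} to the sink, labelled $(0,0,-Z)$ for a large constant $Z>0$. At the vertices of followers, the only other action is \act{go}, labelled $(0,0,0)$. There is a vertex \act{end} of $X$, from which \act{go} leads to the sink.

Each node $u$ becomes a gadget. It is entered at a vertex $u^0$ of $Y$, from which \act{go} leads to a vertex $u^1$ of the leader. For each option $j=(k,u')$ of a choice node there is a vertex $u^2_j$ of $X$, from which \act{go} leads to a vertex $u^3_j$ of the leader. The remaining actions are given in Table~\ref{tab:gadgets}. The labels in the table are normalised to the entry of the gadget: the actual label is the one shown times $\lambda^{-1}$ at $u^1$, and times $\lambda^{-3}$ at $u^3_j$.

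\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
node & vertex & action & label & target\\
\midrule
choice & $u^1$ & \act{leave} & $(-h,\,1,\,0)$ & \act{end}\\
 & $u^1$ & option $j$ & $(h,\,0,\,0)$ & $u^2_j$\\
 & $u^1$ & \act{accept} (test nodes only) & $(2c_u\alpha_1,\,0,\,-c_u\alpha_1^2)$ & \act{end}\\
 & $u^3_j$ & \act{leave} & $(-2h/k,\,1,\,0)$ & \act{end}\\
 & $u^3_j$ & \act{continue} & $\bigl(h(1/q-2)/k,\;1-1/q,\;0\bigr)$ & $(u')^0$\\
\midrule
fork & $u^1$ & \act{continue} to the state $u'$ & $(C-\lambda^2)\,(h,\,-1,\,0)$ & $(u')^0$\\
 & $u^1$ & \act{continue} to the entry node $u'$ & $(C-\lambda^2)\,(-h,\,1,\,0)$ & $(u')^0$\\
\bottomrule
\end{tabular}
\caption{\label{tab:gadgets}the actions of the leader, apart from \act{stop}}
\end{table}

As before, $r_p(v)=0$ at every vertex $v$ of a follower $p$. A plan is thus feasible if, and only if, each follower expects a non-negative payoff whenever it is his turn.

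\begin{lemma}\label{lem:complete}
If the machine has a good run, then some feasible plan from $s_0^0$ never uses \act{stop} and gives the leader $1$. If the run is finite, this plan has finite memory.
\end{lemma}

\begin{proof}
The plan keeps a number $\theta$, initially $-1$, and the followers always choose \act{go}. At a fork, the leader takes each \act{continue} with probability $\frac12$. At states, she selects the options along the run. At entry and test nodes, she selects options that lead to the value $\alpha_1$, and there she accepts. This is possible because all tests along a run are satisfied, and it keeps $|\theta|\le\alpha_1$.

An option $j=(k,u')$ selected at $u$ is played with probability $m=\frac12+c_u\theta/h\in[\frac14,\frac34]$, and \act{leave} is played otherwise. At $u_j^3$, the leader continues with probability $q/m$, replacing $\theta$ by $k\theta$, and leaves otherwise.

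We claim that the payoff at $u^0$ is $(2c_u\theta,0,-c_u\theta^2)$. These vectors are bounded, so it suffices to check that they satisfy the payoff equations of one gadget. This is immediate for \act{accept}. For a fork it follows from $C=\lambda^2(1+C')/2$. For an option, we use $q\lambda^4k^2c_{u'}=c_u$. The rewards of $X$ from $u_j^2$ onwards contribute
\[
(m-q)\frac{-2h}{k}+q\Bigl(\frac{h(1/q-2)}{k}+2\lambda^4c_{u'}k\theta\Bigr)=\frac{h-2hm+2c_u\theta}{k}=0 .
\]
Hence $x=-h(1-m)+hm=2c_u\theta$. Further, $y=(1-q)+q(1-1/q)=0$ and $z=-q\lambda^4c_{u'}k^2\theta^2=-c_u\theta^2$.

This proves the claim, and it shows that each follower expects exactly $0$ at each of his turns. The initial payoff is $(-2,0,-1)$, which is worth $1$ to the leader by (\ref{eq:leader}). If the run is finite, the plan reaches the sink within a bounded number of moves.
\end{proof}

\paragraph{Weights.}
For the converse, we give $X$ the weight $\theta$ and $Y$ the weight
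\[
\nu_u(\theta)=
\begin{cases}
h\theta+c_u\theta^2&\text{if $u$ is a choice node,}\\
h\theta-\theta^2&\text{if $u$ is a fork node.}
\end{cases}
\]
Here $\theta$ ranges over $I_u=(0,\Theta]$ for test nodes, with a constant $\Theta\ge\alpha_1$ fixed below, and over $I_u=[-1,0)$ for all other nodes.

A constraint only bounds the payoff of a follower from below, so it only allows us to raise his weight. This is the reason for the signs of $\theta$: it increases both when it shrinks towards $0$ in the main computation and when it grows in a test. For every option $(k,u')$ of $u$ and all $\theta\in I_u$, we have
\begin{equation}\label{eq:mono}
k\theta\ge\theta\qquad\text{and}\qquad\nu_{u'}(k\theta)>\nu_u(\theta).
\end{equation}
The same holds, with $k=1$, for both successors of a fork. The first inequality is clear, and so is the second for forks and test nodes. For an entry node, $\nu_u(\theta)<0<\nu_{u'}(k\theta)$. For a state, $0<k\le\frac12$, and the difference is at least $h(1-k)|\theta|-2\theta^2>0$.

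Only at a test node $u$ can $k\theta$ leave the range. Every play from such a $u^0$ has $y\le1$, because \act{continue} pays $Y$ a negative amount and \act{leave} occurs at most once. It also has $x,z\le B$ for a constant $B$ that does not depend on $Z$. For $\theta>0$ we thus have
\[
z+k\theta x+\nu_u(\theta)y\ \le\ B+k\theta B+h\theta+C'\theta^2.
\]
The finitely many factors $k$ of test nodes are at least $2$. We can therefore fix $\Theta$ so large that all payoffs from a test node $u$ satisfy
\begin{equation}\label{eq:over}
z+k\theta x+\nu_u(\theta)y<C'k^2\theta^2\qquad\text{whenever }k\theta>\Theta .
\end{equation}

Last, we fix $Z>h\Theta/\lambda^4$ so large that every feasible plan without \act{stop} is Nash feasible. This is possible because each action of the leader, other than \act{stop}, leads to a vertex at which a follower can stop. At her vertices, $r_l(v)$ therefore tends to $-\infty$ as $Z$ grows, while the payoffs of plans without \act{stop} stay bounded. All constants can be computed from the machine and $\lambda$.

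We call a feasible plan from $u^0$ \emph{exact} for $\theta$ if its payoff satisfies $y=0$ and $z+\theta x=c_u\theta^2$.

\begin{lemma}\label{lem:sound}
For every node $u$, every $\theta\in I_u$, and every feasible plan from $u^0$, the payoff satisfies $y\ge0$ and
\begin{equation}\label{eq:bound}
z+\theta x+\nu_u(\theta)y\ \le\ c_u\theta^2 .
\end{equation}
If the plan is exact for $\theta$, then its first pass through the gadget has the following properties.
\begin{enumerate}
\item If it continues to $u'$ with factor $k$ with positive probability, then $k\theta\in I_{u'}$ and the remaining plan is exact for $k\theta$.
\item At a choice node, it continues with positive probability, unless $u$ is a test node and $\theta=\alpha_1$.
\item At a fork node, it continues to both successors with positive probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraint at $u^0$ gives $y\ge0$. Let $\varepsilon$ be the supremum, over all $u$, $\theta\in I_u$, and feasible plans, of the left side of (\ref{eq:bound}) minus the right side. It is finite, as payoffs and ranges are bounded.

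Fix $u$, $\theta$, and a feasible plan, and write $c=c_u$ and $\nu=\nu_u(\theta)$. For each option $j=(k,u')$, consider the rewards that $X$ receives after reaching $u^2_j$ in the first pass. By feasibility, their contribution to $x$ is non-negative. By (\ref{eq:mono}), the left side of (\ref{eq:bound}) does not decrease if we weight this contribution by $k\theta$ instead of $\theta$. The resulting quantity is an average of \emph{scores}, one for each way of completing the first pass. We compute them from Table~\ref{tab:gadgets}.
\begin{itemize}
\item Leaving at $u^1$ scores $-h\theta+\nu=c\theta^2$. Leaving at $u_j^3$ scores $h\theta-2h\theta+\nu=c\theta^2$.
\item Accepting scores $c\theta^2-c(\theta-\alpha_1)^2$.
\item Stopping at \act{end} strictly lowers these scores. Stopping inside the gadget scores at most $h\Theta-\lambda^3Z<0<c\theta^2$.
\item Continuing to $u'$, with remaining payoff $(x',y',z')$, scores
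\begin{equation}\label{eq:score}
c\theta^2+\lambda^{d}\bigl[z'+k\theta x'+\nu y'-c_{u'}k^2\theta^2\bigr],
\end{equation}
where $d=4$ at a choice node and $d=2$ at a fork.
\end{itemize}
To verify (\ref{eq:score}) at a choice node, note that the two labels on the way contribute
\[
h\theta+h\theta(1/q-2)+(h\theta+c\theta^2)(1-1/q)=c\theta^2-c\theta^2/q=c\theta^2-\lambda^4c_{u'}k^2\theta^2 .
\]
At a fork, the label contributes $\pm(C-\lambda^2)\theta^2$, which equals $(C-\lambda^2c_{u'})\theta^2$ for both successors.

If $k\theta\notin I_{u'}$, the bracket in (\ref{eq:score}) is negative by (\ref{eq:over}). Otherwise it equals
\begin{equation}\label{eq:split}
\bigl[z'+k\theta x'+\nu_{u'}(k\theta)y'-c_{u'}k^2\theta^2\bigr]-\bigl(\nu_{u'}(k\theta)-\nu\bigr)y',
\end{equation}
which is at most $\varepsilon$ by (\ref{eq:mono}) and $y'\ge0$. Altogether, $\varepsilon\le\lambda^2\max\{\varepsilon,0\}$. Hence $\varepsilon\le0$, which is (\ref{eq:bound}), and no score exceeds $c\theta^2$.

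Now let the plan be exact. Then every outcome of positive probability scores exactly $c\theta^2$. This excludes stopping, leaving the range, and accepting with $\theta\neq\alpha_1$. When the plan continues, both terms of (\ref{eq:split}) must vanish. The strict inequality in (\ref{eq:mono}) then gives $y'=0$, and (1) follows.

If a plan at a choice node neither continues nor accepts, it leaves with probability $1$ and has $y=1$. This proves (2). At a fork, the plan continues with probability $1$, and $y'=0$ afterwards. The two labels pay $Y$ opposite non-zero amounts, so $y=0$ forces probability $\frac12$ for each. This proves (3).
\end{proof}

\begin{theorem}\label{thm:mixed}
For every rational $0<\lambda<1$, the following holds in the mixed model for MDSGs with discount factor $\lambda$, three players, and one start vertex.
\begin{enumerate}
\item There is a game in which the leader equilibria give the leader the payoff $1$, and none of them is computable.
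\item It is undecidable whether the leader equilibria give the leader at least $1$.
\item It is undecidable whether some leader equilibrium has finite memory. No computable function of the game bounds the least memory needed in the games where one does.
\end{enumerate}
The same holds for optimal Nash equilibria.
\end{theorem}

\begin{proof}
Consider the game for a counter machine, with start vertex $s_0^0$. As $\nu_{s_0}(-1)=1-h$, the bound (\ref{eq:bound}) shows that a feasible plan gives the leader
\[
z-x-hy\ \le\ 1-y\ \le\ 1 .
\]
She receives $1$ if, and only if, the plan is exact for $-1$.

Suppose that a plan is exact for $\theta$ at a non-final state $s$, where $\theta$ encodes non-negative counter values. By Lemma~\ref{lem:sound}, it continues to some transition $e=(s,\mathit{op},s')$ with positive probability. For \emph{every} such $e$, it goes on with positive probability both to $s'$ and to the test of $e$, and it is exact there for the updated number. In the test node the number at least doubles with each pass and cannot exceed $\Theta$. Repeated use of Lemma~\ref{lem:sound}(1) and (2) therefore leads to the value $\alpha_1$. The test is thus satisfied, which means that $e$ is enabled.

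By induction, a feasible plan with payoff $1$ yields a good run. If the plan is computable, then so is some good run: at each vertex, we approximate the probabilities of the relevant actions in parallel, and follow those found to be positive until we reach the next state. Conversely, a good run yields a Nash feasible plan with payoff $1$, by Lemma~\ref{lem:complete} and the choice of $Z$. For both kinds of equilibria, the optimal payoff is therefore $1$ if the machine has a good run, and it is smaller otherwise.

For (1), take a decidable infinite binary tree without a computable infinite path \cite{Odifreddi}. Let the machine guess a path bit by bit, check each prefix, and block if it is not in the tree. It has no final states. This machine has good runs, but no computable one.

For (2), let the machine simulate a counter program and block, in a non-final state, if the program halts. It has a good run if, and only if, the program does not halt.

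For (3), let the machine simulate a counter program deterministically and enter a final state if the program halts. Its only maximal run is good, so the optimal payoff is $1$. If the program halts, finite memory suffices by Lemma~\ref{lem:complete}.

For a lower bound, note that a plan cannot be exact for two numbers $\theta\neq\theta'$ in $I_s$ at the same state $s$. Its payoff would then violate (\ref{eq:bound}) at $(\theta+\theta')/2$. The numbers along a run are pairwise distinct, and a plan with memory $M$ has at most $|M|$ remaining plans at each vertex. An optimal plan with finite memory $M$ thus forces the run to have length at most $|V||M|$. Both claims now follow as in Theorem~\ref{thm:pure}.
\end{proof}

For leader equilibria, the hard games do not rely on the extended observations. In Lemma~\ref{lem:complete} the followers do not randomise, and their only deviation ends the game. Feasibility is necessary under any observation model, because a follower can always stop.

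\section{Conclusions}

We have shown that a memory bound, as used in \cite{GSW}, cannot be dropped from the computation of optimal profiles, and that no algorithm can choose a bound that loses nothing. For pure strategies, this holds for exactly those rational discount factors whose reciprocal is not an integer. For mixed strategies with observable randomisation, leader equilibria can be computed for one follower, while two followers can make all of them non-computable at any rational discount factor.

Our pure games depend on the leader being optimal, and they do not supply a rational threshold that forces this. It remains open whether one can decide if a pure leader strategy profile, with unrestricted memory, meets or exceeds a given rational payoff. We also do not know how far the number of players in Theorem~\ref{thm:pure} can be reduced, or whether a single game can lack a computable leader equilibrium in the pure model.

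\begin{thebibliography}{99}\small

\bibitem{ABS} D.~Abreu, B.~Brooks, and Y.~Sannikov. Algorithms for stochastic games with perfect monitoring. \emph{Econometrica} 88(4):1661--1695, 2020.

\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58:1041--1063, 1990.

\bibitem{AS} D.~Abreu and Y.~Sannikov. An algorithm for two-player repeated games with perfect monitoring. \emph{Theoretical Economics} 9:313--338, 2014.

\bibitem{BGRRV} N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.

\bibitem{BHef} U.~Boker and G.~Hefetz. On the comparison of discounted-sum automata with multiple discount factors. In \emph{FoSSaCS}, 2023.

\bibitem{BH} U.~Boker and T.~A. Henzinger. Exact and approximate determinization of discounted-sum automata. \emph{Logical Methods in Computer Science} 10(1), 2014.

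\bibitem{BHO} U.~Boker, T.~A. Henzinger, and J.~Otop. The target discounted-sum problem. In \emph{LICS}, 2015.

\bibitem{Brice} L.~Brice. Equilibria in multiplayer graph games: an algorithmic study. arXiv:2605.19954, 2026.

\bibitem{BRB} L.~Brice, J.-F. Raskin, and M.~van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.

\bibitem{BPS} T.~Brihaye, J.~De~Pril, and S.~Schewe. Multiplayer cost games with simple Nash equilibria. In \emph{LFCS}, 2013.

\bibitem{CFW} K.~Chatterjee, V.~Forejt, and D.~Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In \emph{LPAR}, 2013.

\bibitem{CK} M.~Chodil and A.~Ku\v{c}era. The finite satisfiability problem for PCTL is undecidable. In \emph{LICS}, 2024.

\bibitem{FGR} E.~Filiot, R.~Gentilini, and J.-F. Raskin. The adversarial Stackelberg value in quantitative games. In \emph{ICALP}, 2020.

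\bibitem{GM} J.~Gan and R.~Majumdar. Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.

\bibitem{GSW} A.~Gupta, S.~Schewe, and D.~Wojtczak. Making the best of limited memory in multi-player discounted sum games. In \emph{GandALF}, 2015. arXiv:1410.4154.

\bibitem{MM} A.~Marcet and R.~Marimon. Recursive contracts. \emph{Econometrica} 87(5):1589--1631, 2019.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Odifreddi} P.~Odifreddi. \emph{Classical Recursion Theory}. North-Holland, 1989.

\bibitem{Shapley} L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences} 39:1095--1100, 1953.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{UW} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in simple stochastic multiplayer games. In \emph{ICALP}, 2009.

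\bibitem{ZCC1} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficient algorithms for planning with participation constraints. In \emph{EC}, 2022. arXiv:2205.07767.

\bibitem{ZCC2} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. In \emph{EC}, 2023. arXiv:2412.16934.

\bibitem{ZP} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science} 158:343--359, 1996.

\end{thebibliography}

\end{document}
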